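# Split variational inequality and fixed point problems without inverting the nonlinear transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Yao, Liou and Yao for the split variational inequality and fixed point problem inverts a nonlinear transformation Ψ at every step. We ask whether the inversion can be avoided, and at what cost. We prove that every weakly continuous monotone self-map of a closed convex set in a Hilbert space is norm continuous. This gives an explicit, strongly convergent algorithm under the original hypotheses on the operators. If weak continuity is relaxed to demicontinuity, the implicit algorithm still converges, but every deterministic explicit method fails on some problem in ℓ². For maps defined on a whole infinite-dimensional Hilbert space, with I − Ψ an r-contraction, we determine the exact minimax residual of deterministic explicit methods for the associated coincidence equation. In the nonexpansive case, avoiding the inversion multiplies the optimal number of evaluations by exactly (1+r)/(1−r), up to rounding.

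*Keywords:* Split problem, variational inequality, coincidence point, automatic continuity, optimal algorithm.

*2020 MSC:* 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $B:C\to H$ and $\Psi,T:C\to C$, Yao, Liou and Yao [16] studied the problem of finding $x\in C$ such that

$$\langle Bx,\Psi v-\Psi x\rangle\ge0\quad\forall v\in C,\qquad \Psi x\in\operatorname{Fix}(T).\tag{1.1}$$

They assume that $\Psi$ is weakly continuous, strongly monotone and onto, that $B$ is inverse strongly $\Psi$-monotone, and that $T$ is Lipschitz and pseudocontractive. Their strongly convergent algorithm has the form

$$\Psi x_{k+1}=M_k(x_k),\tag{1.2}$$

with $M_k$ given by (3.1) below. Since the next step needs $Bx_{k+1}$, a nonlinear equation must be solved at each iteration. *Can one work with evaluations of $\Psi$ alone, and how many are needed?*

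Explicit iterations for the variational inequality in (1.1) are classical; see Noor [12]. The basic one can diverge under the above hypotheses (Remark 3.12). Inexact inversion also meets an obstacle, since $x_n\to x$ appears to give only $\Psi x_n\rightharpoonup\Psi x$. The general theory of monotone operators provides demicontinuity (Kato [7]) and norm continuity on a dense $G_\delta$ set (Fitzpatrick [4]), and neither is enough here.

To count evaluations, one writes the problem as a coincidence equation $\Psi x=Gx$ under Jungck's condition [6],

$$\|Gx-Gx'\|\le s\|\Psi x-\Psi x'\|.$$

If $\Psi^{-1}$ is available, this is a fixed point problem. Its exact minimax residual after $N$ evaluations is known from Lieder [10], Kim [8], and Park and Ryu [13]. Per unit of initial distance, it is

$$\frac{(1-s^2)s^N}{1-s^{N+1}}\quad(s<1),\qquad\frac2{N+1}\quad(s=1).\tag{1.3}$$

For inversion with a fixed relative error, the closest work we know is that of D'Orazio et al. [3]. They obtain linear convergence for strongly monotone problems when the error is below the inverse condition number, and they show that larger errors can make their scheme diverge.

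In this article we prove the following.

1. Under the hypotheses of [16], $\Psi$ is automatically norm continuous, and an explicit algorithm converges strongly (Theorems 3.2 and 3.5).
2. Weak continuity is unnecessary for (1.2). If it is relaxed to demicontinuity, however, no deterministic explicit method solves all problems in $\ell^2$ (Lemma 3.3 and Theorem 3.6).
3. Suppose that $\Psi$ and $G$ are defined on all of $H$, that $\dim H\ge2N+2$, and that $I-\Psi$ is an $r$-contraction. Then the minimax residual of deterministic explicit methods is exactly

$$E_N=\frac{(1-s^2)\rho^N}{1-s\rho^N}\quad(s<1),\qquad E_N=\frac{2\chi}{N+\chi}\quad(s=1),\tag{1.4}$$

where

$$\rho=\frac{r+s}{1+rs},\qquad\chi=\frac{1+r}{1-r}.$$

This is the content of Theorems 3.9 and 3.10. Letting $r\to0$ recovers (1.3), and the upper bound tolerates any relative inversion error $r<1$.

Our optimal algorithm combines two existing ideas. One is the dual Halpern method of Yoon, Kim, Suh and Ryu [17], whose Lyapunov function compares each iterate with the last. The other is error feedback [15], for which tight rates in smooth strongly convex minimization are given in [2]. The lower bound uses a resisting oracle [11] and a modification of the shift operator in [13].

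## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$.

**Definition 2.1.** Let $\delta,\alpha>0$. The following conditions are required for all $x,x'\in C$.

- $\Psi$ is $\delta$-strongly monotone if $\langle\Psi x-\Psi x',x-x'\rangle\ge\delta\|x-x'\|^2$.
- $B$ is $\alpha$-inverse strongly $\Psi$-monotone if $\langle Bx-Bx',\Psi x-\Psi x'\rangle\ge\alpha\|Bx-Bx'\|^2$. When $\Psi=I$, it is called $\alpha$-inverse strongly monotone.
- $T$ is pseudocontractive if $I-T$ is monotone.

We call $\Psi$ *weakly continuous* if $x_n\rightharpoonup x$ implies $\Psi x_n\rightharpoonup\Psi x$, and *demicontinuous* if $x_n\to x$ implies $\Psi x_n\rightharpoonup\Psi x$. By weak compactness, a weakly continuous map is bounded on bounded subsets of $C$.

**Definition 2.2.** A *deterministic explicit method* chooses points one at a time. Each point is an arbitrary function of the known data ($C$, $T$, the constants and the initial point) and of the values of $\Psi$ and $B$, or of $\Psi$ and $G$, at earlier points. Obtaining both values at one point counts as one evaluation.

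We use the following standard facts [1]. A continuous, monotone, coercive map $H\to H$ is maximal monotone and onto. A maximal monotone map that is single-valued on all of $H$ is demicontinuous.

If $A:C\to H$ is $\alpha$-inverse strongly monotone and $0<\gamma\le2\alpha$, then $I-\gamma A$ is nonexpansive. The solution set $\operatorname{VI}(A,C)$ of its variational inequality equals $\operatorname{Fix}(P_C(I-\gamma A))$. For $p\in\operatorname{VI}(A,C)$, $y\in C$ and $\bar y=P_C(y-\gamma Ay)$,

$$\|\bar y-p\|^2\le\|y-p\|^2-\Big(1-\frac\gamma{2\alpha}\Big)\|y-\bar y\|^2.\tag{2.1}$$

**Lemma 2.3** ([5]). *Let $T:C\to C$ be $\kappa$-Lipschitz and pseudocontractive. For $u\in C$, $p\in\operatorname{Fix}(T)$ and $0\le\sigma\le\tau\le1$,*

$$\|(1-\sigma)u+\sigma T((1-\tau)u+\tau Tu)-p\|^2\le\|u-p\|^2-\sigma\tau(1-2\tau-\kappa^2\tau^2)\|u-Tu\|^2.$$

**Lemma 2.4** ([18]). *If $T:C\to C$ is continuous and pseudocontractive, then $\operatorname{Fix}(T)$ is closed and convex. Moreover, $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$ imply $Tu=u$.*

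**Lemma 2.5** ([14]). *Let $\omega_k\ge0$, $\beta_k\in(0,1)$, $\sum\beta_k=\infty$, and $\omega_{k+1}\le(1-\beta_k)\omega_k+\beta_k\xi_k$. Suppose that $\limsup_j\xi_{k_j}\le0$ along every subsequence with $\liminf_j(\omega_{k_j+1}-\omega_{k_j})\ge0$. Then $\omega_k\to0$.*

**Lemma 2.6** ([9]). *Let $F:H\to H$ be monotone and $\Lambda$-Lipschitz, with $F\bar x=0$. From any point $x$, the fast extragradient method uses $2n$ evaluations of $F$ to produce $x'$ with $\|Fx'\|\le2\Lambda\|x-\bar x\|/n$.*

Lemma 2.6 is stated in [9] for Euclidean spaces. It passes to $H$ by compressing $F$ to the span of $\bar x$, the iterates and their images.

## 3. Main results

We begin in the setting of [16], keeping weak continuity as a separate hypothesis.

**Problem 3.1.** Let $\Psi:C\to C$ be $\delta$-strongly monotone and onto. Let $B:C\to H$ be $\alpha$-inverse strongly $\Psi$-monotone, and let $T:C\to C$ be $\kappa$-Lipschitz and pseudocontractive. Find a point of the solution set $S$ of (1.1), which is assumed nonempty.

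**Theorem 3.2.** *Every monotone, weakly continuous map $\Psi:C\to C$ is norm continuous.*

*Proof.* Suppose that $x_n\to x$ in $C$ while $\|\Psi x_n-\Psi x\|\ge\eta>0$. We may assume $\|x_n-x\|\le1$. Put

$$D=C-x,\qquad Fz=\Psi(x+z)-\Psi x,\qquad a=\Psi x-x,\qquad w_n=F(x_n-x).$$

Then $w_n\rightharpoonup0$. Since $\Psi$ maps into $C$, the points $0$, $a$ and $a+w_n$ all lie in $D$. Let $K$ bound $\|Fz\|$ on $\{z\in D:\|z\|\le1\}$, so that $\eta\le\|w_n\|\le K$.

Fix an integer $m>5K^4/\eta^4$. Choose positive weights $\theta_1,\dots,\theta_m$ with sum $1$ such that

$$K^2\sum_{i<j}\theta_i\le\eta^2\theta_j/4\qquad(1\le j\le m).$$

Since $\langle Fz,a\rangle\to0$ as $z\to0$ in $D$, there is $t\in(0,1)$ with $t(\|a\|+K)\le1$ such that

$$\langle Fz,a\rangle\le\frac{\eta^2}4\min_j\theta_j\qquad\text{for }z\in D,\ \|z\|\le t(\|a\|+K).$$

For any indices $n_1,\dots,n_m$, the points

$$z_j=t\Big(a+\sum_{i\le j}\theta_iw_{n_i}\Big),\qquad0\le j\le m,$$

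lie in $D$ by convexity and have norm at most $t(\|a\|+K)$. Hence

$$\langle Fz_{j-1},z_{j-1}\rangle\le t\theta_j\eta^2/2\qquad(1\le j\le m).$$

We select the indices successively. Given $z_{j-1}$, let $\zeta_n=z_{j-1}+t\theta_jw_n\in D$. Then $\zeta_n\rightharpoonup z_{j-1}$, and so $F\zeta_n\rightharpoonup Fz_{j-1}$. Monotonicity gives

$$\begin{aligned}0&\le\langle F\zeta_n-w_n,\zeta_n-(x_n-x)\rangle\\&=\langle Fz_{j-1},z_{j-1}\rangle+t\theta_j\big(\langle F\zeta_n,w_n\rangle-\|w_n\|^2\big)+o(1).\end{aligned}$$

It follows that $\langle F\zeta_n-Fz_{j-1},w_n\rangle\ge\eta^2/2-o(1)$. Using weak convergence once more,

$$\|F\zeta_n\|^2=\|Fz_{j-1}\|^2+\|F\zeta_n-Fz_{j-1}\|^2+o(1)\ge\|Fz_{j-1}\|^2+\frac{\eta^4}{4K^2}-o(1).$$

We can therefore choose $n_j$ with $\|Fz_j\|^2\ge\|Fz_{j-1}\|^2+\eta^4/(5K^2)$. After $m$ steps we have $\|Fz_m\|>K$, a contradiction. ∎

The assumption $\Psi(C)\subset C$ cannot be dropped. Let $(e_n)$ be orthonormal. Let $g$ vanish for $t\le0$, interpolate $g(1/n)=e_{n+1}$ linearly, and be constant for $t\ge1$. On $C=\mathbb Re_1$, the map $te_1\mapsto te_1+g(t)$ is strongly monotone and weakly continuous, but not norm continuous.

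Now let $\phi:C\to H$ be $L$-Lipschitz with $L<\delta$. Choose parameters satisfying the following conditions.

**(C1)** $\lambda_k\in(0,1)$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$.

**(C2)** For some $c>0$,

$$0\le\vartheta_k\le1-c,\qquad c\le\gamma_k\le2\alpha-c,\qquad c\le\sigma_k\le\tau_k\le\frac1{\sqrt{1+\kappa^2}+1}-c.$$

The maps $M_k:C\to C$ of [16] are given by

$$\begin{cases}u=P_C[\lambda_k\phi x+(1-\lambda_k)(\Psi x-\gamma_kBx)],\\ M_k(x)=\vartheta_k\Psi x+(1-\vartheta_k)[(1-\sigma_k)u+\sigma_kT((1-\tau_k)u+\tau_kTu)].\end{cases}\tag{3.1}$$

Put $A=B\Psi^{-1}$ and $f=\phi\Psi^{-1}$. Then $A$ is $\alpha$-inverse strongly monotone, and $f$ is Lipschitz with constant $\ell=L/\delta<1$. The set $\Psi(S)=\operatorname{VI}(A,C)\cap\operatorname{Fix}(T)$ is closed and convex. Let $p$ be the fixed point of the contraction $P_{\Psi(S)}f$, and let $x^\dagger=\Psi^{-1}p$. This is the solution selected in [16].

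The next lemma adapts the convergence argument of [16] to allow errors.

**Lemma 3.3.** *In Problem 3.1, assume (C1) and (C2). Let $\hat x_k,v_k\in C$ satisfy $v_{k+1}=M_k(\hat x_k)$ and $\|\Psi\hat x_k-v_k\|\le\lambda_k^2$. Then $v_k\to p$. In particular, (1.2) converges strongly to $x^\dagger$ with no continuity assumption on $\Psi$.*

*Proof.* Let $y_k=\Psi\hat x_k$, and let $u_k$ be the point $u$ in (3.1) for $x=\hat x_k$. We have $p=P_C[\lambda_kp+(1-\lambda_k)(p-\gamma_kAp)]$. Firm nonexpansiveness of $P_C$ therefore gives

$$\|u_k-p\|^2\le(1-(1-\ell)\lambda_k)\|y_k-p\|\,\|u_k-p\|+\lambda_k\langle fp-p,u_k-p\rangle.\tag{3.2}$$

Put $\beta_k=(1-\ell)(1-\vartheta_k)\lambda_k$, so that $\beta_k\ge c(1-\ell)\lambda_k$. By (3.2) and Lemma 2.3,

$$\|v_{k+1}-p\|\le(1-\beta_k)\|v_k-p\|+\beta_k\frac{\|fp-p\|+1/c}{1-\ell}.$$

Thus $(v_k)$, $(y_k)$ and $(u_k)$ are bounded. Write $\omega_k=\|v_k-p\|^2$, and note that $\|y_k-p\|^2=\omega_k+O(\lambda_k^2)$. Applying $2ab\le a^2+b^2$ in (3.2), followed by Lemma 2.3 and convexity, we get

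$$\omega_{k+1}\le(1-\beta_k)\omega_k+\beta_k\Big(\frac2{1-\ell}\langle fp-p,u_k-p\rangle+O(\lambda_k)\Big).$$

Let $\bar y_k=P_C(y_k-\gamma_kAy_k)$. Since $\|u_k-\bar y_k\|=O(\lambda_k)$, inequality (2.1) and Lemma 2.3 also give, for some $c'>0$,

$$\omega_{k+1}\le\omega_k-c'\big(\|y_k-\bar y_k\|^2+\|u_k-Tu_k\|^2\big)+O(\lambda_k).$$

Consider a subsequence as in Lemma 2.5. Along it, $y_k-\bar y_k$, $u_k-Tu_k$ and $u_k-y_k$ tend to zero. Suppose that $u_k\rightharpoonup w$ along a further subsequence, on which we may assume $\gamma_k\to\gamma$. Lemma 2.4, applied to $T$ and to $P_C(I-\gamma A)$, gives $w\in\Psi(S)$. Hence $\langle fp-p,w-p\rangle\le0$, and Lemma 2.5 yields $\omega_k\to0$.

For (1.2), take $\hat x_k=x_k$ and $v_k=\Psi x_k$, and use $\delta\|x_k-x^\dagger\|\le\|v_k-p\|$. ∎

**Algorithm 3.4.** Choose $x_0\in C$, and set $k=0$ and $v_0=\Psi x_0$. For $n=0,1,\dots$ perform the following steps.

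1. If $\|\Psi x_n-v_k\|\le\lambda_k^2$, set $v_{k+1}=M_k(x_n)$ and increase $k$ by one.
2. With the current $k$, set $w_n=v_k$ and

$$x_{n+1}=P_C[x_n-\eta_n(\Psi x_n-w_n)],\qquad\eta_n=\frac1{(n+1)\max\{1,\|\Psi x_n-w_n\|\}}.$$

Each iteration evaluates $\Psi$ once and $B$ at most once, always at a point of $C$.

**Theorem 3.5.** *In Problem 3.1, let $\Psi$ be weakly continuous, and assume (C1) and (C2). Then the sequence $(x_n)$ of Algorithm 3.4 converges strongly to $x^\dagger$.*

*Proof.* We first show that $w_n\to\Psi\bar x$, with $\bar x\in C$, implies $x_n\to\bar x$. Strong monotonicity and Young's inequality give

$$\|x_{n+1}-\bar x\|^2\le(1-\delta\eta_n)\|x_n-\bar x\|^2+\frac{\eta_n}\delta\|w_n-\Psi\bar x\|^2+\frac1{(n+1)^2}.$$

Since $\delta\eta_n<1$ eventually, $(x_n)$ is bounded. So is $(\Psi x_n)$, and hence $\inf_n(n+1)\eta_n>0$. Lemma 2.5 proves the implication.

Suppose that the counter stops at some value $k$. Then $x_n\to\Psi^{-1}v_k$, and Theorem 3.2 gives $\Psi x_n\to v_k$ in norm. The test in Step 1 is therefore passed again, a contradiction.

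Thus $k\to\infty$. Lemma 3.3, applied to the points that pass the test, gives $w_n\to\Psi x^\dagger$. Consequently $x_n\to x^\dagger$. ∎

Although weak continuity played no role in Lemma 3.3, explicit methods cannot simply dispense with it.

**Theorem 3.6.** *Let $C=H=\ell^2$ and $T=I$. For every deterministic explicit method there is an instance of Problem 3.1, with $\delta=1/6$, $\alpha=1/2$, a demicontinuous $\Psi$ and a unique solution, on which the iterates do not converge weakly to that solution.*

*Proof.* Let $D$ be the closed unit ball, and let $J=\operatorname{diag}(1,\frac12,\frac13,\dots)$. The set $J(D)$ is compact, so it has empty interior. Put $\mu(t)=0$ for $t\le1$ and $\mu(t)=1-1/t$ for $t>1$. The map $Qy=\mu(\|y\|)y=y-P_Dy$ is firmly nonexpansive.

Let $g:[0,\infty)\to H$ be bounded and satisfy

$$\|g(t)-g(t')\|\le\tfrac14\mu(t)(t-t')\qquad(t\ge t'\ge0).\tag{3.3}$$

We claim that $F_gy=Jy+Qy+g(\|y\|)$ is a bijection whose inverse is $\frac16$-strongly monotone and demicontinuous.

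Take $y,y'$ with $t=\|y\|\ge t'=\|y'\|$, and let $\Delta$ denote differences between these two points. Then

$$\langle\Delta Q,\Delta y\rangle=\frac{\mu(t)+\mu(t')}2\|\Delta y\|^2+\frac{\mu(t)-\mu(t')}2(t^2-t'^2)\ge\frac{\mu(t)}2\|\Delta y\|^2.$$

By (3.3), $\|\Delta g\|\,\|\Delta y\|\le\frac12\langle\Delta Q,\Delta y\rangle$, and in particular $\|\Delta g\|\le\frac12\|\Delta Q\|$. Therefore

$$\langle\Delta F_g,\Delta y\rangle\ge\|J\Delta y\|^2+\tfrac12\|\Delta Q\|^2\ge\tfrac16\big(\|J\Delta y\|+\tfrac32\|\Delta Q\|\big)^2\ge\tfrac16\|\Delta F_g\|^2.$$

As $J$ is injective, so is $F_g$. It is also continuous, monotone and coercive. The claim now follows from the facts recalled in Section 2.

We construct $g$ while running the method. Suppose that $x_0,\dots,x_{n-1}$ have been answered by points $y_0,\dots,y_{n-1}$ outside $D$, and that the method now chooses $x_n$. Take $\epsilon_n\in(0,1)$ with $1+2\epsilon_n<\|y_j\|$ for all $j<n$. Let $\zeta_n$ equal $1$ on $[0,1+\epsilon_n]$, equal $0$ on $[1+2\epsilon_n,\infty)$, and be affine in between. Since $J(D)$ has empty interior, we can choose $a_n\in H$ with

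$$\|a_n\|\le2^{-n-3}\epsilon_n\mu(1+\epsilon_n),\qquad x_n\notin J(D)+a_0+\dots+a_n.$$

The function $g_n=\sum_{j\le n}\zeta_ja_j$ satisfies (3.3), and $x_n\notin F_{g_n}(D)$. Hence $y_n=F_{g_n}^{-1}x_n$ lies outside $D$. We answer $\Psi x_n=Bx_n=y_n$.

The limit $g=\sum_j\zeta_ja_j$ is bounded and satisfies (3.3). Since $\zeta_j(\|y_n\|)=0$ for $j>n$, we have $F_gy_n=x_n$ for every $n$. Set $\Psi=F_g^{-1}$. For a unit vector $e$, define

$$A_\pm y=y\mp\tfrac12\max\{1-\|y\|,0\}\,e,\qquad B_\pm=A_\pm\Psi.$$

The maps $I-A_\pm$ are nonexpansive, so the $B_\pm$ are $\frac12$-inverse strongly $\Psi$-monotone. Both agree with all our answers, and so the method produces the same iterates on both problems. Their unique solutions are the distinct points $F_g(\pm e/3)$. The iterates cannot converge weakly to both. ∎

We turn to the number of evaluations. From now on the maps are defined, and may be evaluated, on all of $H$.

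**Problem 3.7.** Let $0<r<1$ and $0<s\le1$. Let $\Psi,G:H\to H$ be such that $I-\Psi$ is $r$-Lipschitz and

$$\|Gx-Gx'\|\le s\|\Psi x-\Psi x'\|,\qquad\forall x,x'\in H.\tag{3.4}$$

Suppose that $\Psi x^*=Gx^*$ and $\|\Psi x_0-\Psi x^*\|\le R$. Using $N\ge1$ evaluations, find a point $x$ with small residual $\|\Psi x-Gx\|$.

Let $\rho$, $\chi$ and $E_N$ be as in (1.4), and put $\nu=1-s^2$. Define $t_0>\dots>t_N>0$ as follows, where $1\le k\le N$:

$$\begin{aligned}s<1:&\qquad t_0=\frac{\rho^{-2N}-s^2}\nu,\qquad t_k=\frac{s\rho^{2k-2N-1}-s^2}\nu;\\ s=1:&\qquad t_0=1+\frac N\chi,\qquad t_k=\frac1{1+r}+\frac{N-k}\chi.\end{aligned}$$

Set $\pi_k=s^2+\nu t_k$, $a_k=\pi_k/t_k$ and $m_k=t_k-t_{k+1}$. Then

$$t_N=\frac s{r+s},\qquad m_0=\frac{\pi_1}{s(r+s)},\qquad m_k+\frac{r\pi_k}{s(1+rs)}=\frac{\pi_{k+1}}{s(r+s)}\quad(1\le k<N).\tag{3.5}$$

For $s=1$ these relations are immediate, since $\pi_k=1$. For $s<1$, use $m_k=(\pi_k-\pi_{k+1})/\nu$. They then become $\pi_N=s/\rho$, $\pi_1=s\rho\pi_0$ and $\pi_{k+1}=\rho^2\pi_k$, respectively.

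**Algorithm 3.8.** Set $e_0=0$ and $z_0=(Gx_0-\Psi x_0)/t_0$. For $k=0,\dots,N-1$, let

$$\begin{cases}d_k=(m_kz_k-a_ke_k)/a_{k+1},\\ x_{k+1}=x_k+d_k,\\ e_{k+1}=\Psi x_{k+1}-\Psi x_k-d_k,\\ z_{k+1}=z_k+\big[(G-s^2\Psi)x_{k+1}-(G-s^2\Psi)x_k\big]/t_{k+1}.\end{cases}$$

The output $x_N$ requires evaluations only at $x_0,\dots,x_{N-1}$.

**Theorem 3.9.** *In Problem 3.7, Algorithm 3.8 satisfies*

$$\|\Psi x_N-Gx_N\|\le E_NR.$$

*The same bound holds without the assumption on $I-\Psi$ if the rule $x_{k+1}=x_k+d_k$ is replaced by any choice of $x_{k+1}$ with $\|e_{k+1}\|\le r\|d_k\|$.*

*Proof.* The inequality $\|e_{k+1}\|\le r\|d_k\|$ holds in both cases. It is all that we use about the choice of $x_{k+1}$. Put

$$y_k=\Psi x_k,\qquad b_k=\Psi x_k-Gx_k,\qquad w_k=y_k-y_N,\qquad u_k=b_k-b_N.$$

Define the quadratic forms

$$q(w,u)=s^2\|w\|^2-\|w-u\|^2,\qquad Q_t(w,u)=\frac{q(w,u)}t+\|u\|^2.$$

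By (3.4), $q(w_k,u_k)\ge0$. For $t>0$ and $a=\nu+s^2/t$, expansion gives

$$\begin{aligned}Q_t(w+h,u+tz+\nu h)={}&Q_t(w,u)+2\langle w,z\rangle+2\langle u,(t-1)z+ah\rangle\\&+t(t-1)\|z\|^2+2ta\langle h,z\rangle+\nu a\|h\|^2.\end{aligned}\tag{3.6}$$

Set

$$U_k=Q_{t_k}(w_k-e_k,\ u_k+t_kz_k-\nu e_k).$$

Since $(G-s^2\Psi)x_k=\nu y_k-b_k$, the last two lines of the algorithm imply

$$U_{k+1}=Q_{t_{k+1}}(w_k+d_k,\ u_k+t_{k+1}z_k+\nu d_k).$$

Write $\hat e_k=a_ke_k$ and $\hat d_k=a_{k+1}d_k$, so that $\hat d_k+\hat e_k=m_kz_k$. Apply (3.6) to $U_k$ and $U_{k+1}$ and subtract. The inner products with $w_k$ and $u_k$ displayed in (3.6) cancel. Furthermore, $1-\nu/a_k=s^2/\pi_k$, and

$$2\langle t_k\hat e_k+t_{k+1}\hat d_k,z_k\rangle=(t_k+t_{k+1})m_k\|z_k\|^2+\|\hat e_k\|^2-\|\hat d_k\|^2.$$

We obtain the identity

$$U_{k+1}-U_k=\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)q(w_k,u_k)+m_k\|z_k\|^2+\frac{s^2}{\pi_k}\|\hat e_k\|^2-\frac{s^2}{\pi_{k+1}}\|\hat d_k\|^2.$$

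Now let

$$V_k=U_k-\frac s{r\pi_k}\|\hat e_k\|^2.$$

As $\|\hat e_{k+1}\|\le r\|\hat d_k\|$, the identity yields

$$V_{k+1}-V_k\ge m_k\|z_k\|^2+\frac{s(1+rs)}{r\pi_k}\|\hat e_k\|^2-\frac{s(r+s)}{\pi_{k+1}}\|m_kz_k-\hat e_k\|^2.$$

For $k=0$ the right side vanishes, by (3.5) and $e_0=0$. For $k\ge1$ it is nonnegative, by (3.5) and the Cauchy–Schwarz inequality

$$\|mz-e\|^2\le(m+\beta)\big(m\|z\|^2+\|e\|^2/\beta\big),\qquad\beta=\frac{r\pi_k}{s(1+rs)}.$$

Hence $V_0\le V_N$.

At $k=N$ we have $w_N=u_N=0$ and $t_N=s/(r+s)<1$. Maximizing (3.6) over $z$ gives

$$U_N\le\Big(\frac{t_N}{1-t_N}+\frac{\nu t_N}{\pi_N}\Big)\|\hat e_N\|^2=\frac s{r\pi_N}\|\hat e_N\|^2.$$

Thus $V_0\le V_N\le0$. Since $V_0=Q_{t_0}(y_0-y_N,-b_N)$, we conclude that

$$q(y_N-y_0,b_N)+t_0\|b_N\|^2\le0\le q(y_N-y^*,b_N),\tag{3.7}$$

where $y^*=\Psi x^*$ and the second inequality is (3.4).

*Case 1: $s=1$.* Here $q(w,u)=2\langle w,u\rangle-\|u\|^2$. So (3.7) gives $t_0\|b_N\|^2\le2\langle y_0-y^*,b_N\rangle$, whence $\|b_N\|\le2R/t_0=E_NR$.

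*Case 2: $s<1$.* Here $\nu q(w,u)=s^2\|u\|^2-\|\nu w-u\|^2$. So (3.7) reads

$$\rho^{-N}\|b_N\|\le\|\nu(y_N-y_0)-b_N\|,\qquad\|\nu(y_N-y^*)-b_N\|\le s\|b_N\|.$$

The triangle inequality gives $(\rho^{-N}-s)\|b_N\|\le\nu R$, which is the stated bound. ∎

**Theorem 3.10.** *Let $\dim H\ge2N+2$. For every deterministic explicit method using $N$ evaluations, there is an instance of Problem 3.7, with affine $\Psi$ and $G$, on which the output has residual at least $E_NR$.*

*Proof.* By translation and scaling, it suffices to treat $x_0=0$ and one positive value of $R$. Put $\omega=\sqrt{1-r^2}$. For orthonormal vectors $f_0,\dots,f_N$, define a linear map $W$ by

$$Wf_0=rf_0+\omega f_1,\qquad Wf_j=f_{j+1}\ \ (1\le j<N),\qquad Wf_N=-\omega f_0+rf_1,$$

and by $W=0$ on the orthogonal complement of their span. Then $\|W\|\le1$. Let

$$\Psi x=x-rWx,\qquad Gx=s(Wx-rx)+\omega(1+s\rho^N)f_0.$$

The map $I-\Psi$ is $r$-Lipschitz, and (3.4) follows from

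$$\|x-rWx\|^2-\|Wx-rx\|^2=\omega^2\big(\|x\|^2-\|Wx\|^2\big)\ge0.$$

The residual is

$$\Psi x-Gx=(1+rs)(x-\rho Wx)-\omega(1+s\rho^N)f_0.\tag{3.8}$$

We use the identities

$$1-r\rho=\frac{\omega^2}{1+rs},\qquad\rho-r=\frac{s\omega^2}{1+rs},\qquad1-\rho^2=\frac{\nu\omega^2}{(1+rs)^2}.$$

Put $\Theta=\omega^2(1+rs)^{-2}\sum_{j=0}^{N-1}\rho^{2j}$. Then $\nu\Theta=1-\rho^{2N}$, and $\Theta=N/\chi$ when $s=1$. Consider

$$x^*=\frac{1-r\rho^N}\omega f_0+\sum_{j=1}^N\rho^jf_j,\qquad\text{for which}\qquad Wx^*=\frac{r-\rho^N}\omega f_0+\sum_{j=1}^N\rho^{j-1}f_j.$$

By (3.8), $x^*$ is a coincidence point. Moreover,

$$\Psi x^*=\omega f_0+(\rho-r)\sum_{j=1}^N\rho^{j-1}f_j,\qquad R:=\|\Psi x_0-\Psi x^*\|=\omega\sqrt{1+s^2\Theta}.$$

Next, let

$$h=\rho^Nf_0+\frac\omega{1+rs}\sum_{j=1}^N\rho^{N-j}f_j.$$

We have $\|h\|^2=\rho^{2N}+\Theta=1+s^2\Theta$, and $\langle h,f_j-\rho Wf_j\rangle=0$ for $0\le j<N$. Taking the inner product of (3.8) with $h$ shows that every $x\perp f_N$ satisfies

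$$\|\Psi x-Gx\|\ge\frac{\omega(1+s\rho^N)\rho^N}{\|h\|}=\frac{(1+s\rho^N)\rho^N}{1+s^2\Theta}\,R=E_NR.\tag{3.9}$$

It remains to choose the vectors $f_j$. Let $\xi_0,\dots,\xi_{N-1}$ be the points at which the method evaluates, and let $\xi_N$ be its output. Once $\xi_k$ is known, choose a unit vector $f_k$ orthogonal to $\xi_0,\dots,\xi_k$ and to $f_0,\dots,f_{k-1}$. The dimension assumption permits this.

For $k<N$ we then have $W\xi_k=\sum_{j<k}\langle\xi_k,f_j\rangle Wf_j$. The answers at $\xi_k$ thus depend only on $\xi_k$ and $f_0,\dots,f_k$, so the construction is consistent. Finally $\xi_N\perp f_N$, and (3.9) applies. ∎

We now return to (1.1). Suppose that $\Psi$ and $B$ are defined on $H$, with $\Psi$ strongly monotone, $\Psi(C)=C$, and $B$ being $\alpha$-inverse strongly $\Psi$-monotone on $H$. Let $T$ be nonexpansive and $S\ne\emptyset$. For $0<\gamma\le2\alpha$, the map

$$G=TP_C(\Psi-\gamma B)$$

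satisfies (3.4) with $s=1$. Every point of $S$ is a coincidence point of $\Psi$ and $G$. The converse is clear when $T=I$, and it follows from (2.1) when $\gamma<2\alpha$.

**Corollary 3.11.** *In this setting, let $\|\Psi x_0-\Psi x^*\|\le R$ for some $x^*\in S$, and let $0<\varepsilon\le R$. Consider the task of finding $x$ with $\|\Psi x-Gx\|\le\varepsilon$.*

*(i) If $I-\Psi$ is $r$-Lipschitz with $0<r<1$, then*

$$\Big\lceil\frac{1+r}{1-r}\Big(\frac{2R}\varepsilon-1\Big)\Big\rceil$$

*evaluations suffice. In infinite dimension, no deterministic explicit method can guarantee success with fewer.*

*(ii) If $\Psi$ is $\delta$-strongly monotone and $\Lambda$-Lipschitz with $\Lambda>\delta$, then $O(\Lambda R/(\delta\varepsilon))$ evaluations suffice, and $B$ is needed in at most $6R/\varepsilon$ of them. In infinite dimension, every deterministic explicit method needs at least $(\Lambda/\delta)(2R/\varepsilon-1)$ evaluations in the worst case.*

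*Both lower bounds hold already for $C=H$, $T=I$ and $\gamma=2\alpha$.*

*Proof.* The upper bound in (i) is Theorem 3.9. For the lower bound, take the instance of Theorem 3.10 with $s=1$, and put $B=(\Psi-G)/(2\alpha)$. By (3.4), $B$ is $\alpha$-inverse strongly $\Psi$-monotone.

In that instance, $\Psi$ is $(1-r)$-strongly monotone and $(1+r)$-Lipschitz. Taking $r=(\Lambda-\delta)/(\Lambda+\delta)$ and dilating the variable $x$ by $(\Lambda+\delta)/2$ gives the lower bound in (ii).

For the upper bound in (ii), use the second part of Theorem 3.9 with $r=1/2$ and $N=\lceil6R/\varepsilon-3\rceil$. The map $F=\Psi-\Psi x_k-d_k$ has a zero within distance $\|d_k\|/\delta$ of $x_k$. Lemma 2.6, with $n=\lceil4\Lambda/\delta\rceil$, therefore produces $x_{k+1}$ with $\|e_{k+1}\|\le\|d_k\|/2$. This step uses $2n$ evaluations of $\Psi$ and none of $B$. ∎

When $\Psi^{-1}$ is available, (1.3) gives the optimal count $\lceil2R/\varepsilon-1\rceil$. Part (i) thus identifies the exact cost of avoiding the inversion. We do not determine this cost when $\Psi$ can be evaluated only on a proper subset $C$.

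**Remark 3.12.** The classical explicit iteration $x_{n+1}=x_n-h(\Psi x_n-Gx_n)$ can fail in Problem 3.7, however small $r$ is. On $\mathbb R^2=\mathbb C$, take $\Psi x=(1+ir)x$ and $Gx=e^{-i\theta}\Psi x$. Then $\Psi-G$ is multiplication by a number with real part $1-\cos\theta-r\sin\theta$, which is negative for small $\theta>0$. The iteration then diverges from every $x_0\neq0$, for every $h>0$.
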